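# An Efficient Algorithm with Both Optimal Constants for Corrupted Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bernoulli multi-armed bandits whose mean rewards are shifted by an adaptive adversary with an unknown budget $C$. Liu, Wang and Fang gave a regret bound of $O(K\log T/\Delta+C/\Delta)$ for the policy gradient algorithm SAMBA, provided that its step size is small relative to the minimum gap $\Delta$. We design a relative of SAMBA that learns its step sizes and uses $O(K)$ operations per round. For means in $(0,1)$, its regret is at most
$$\sum_{a\ne a^*}\frac{\Delta_a\log T}{\mathrm{kl}(r_a,r^*)}+2C-C^{11/20}+O(\log\log T),$$
where the last term depends on neither $C$ nor the adversary. A matching lower bound shows that the first two terms are the exact first-order regret of the problem. More generally, a corruption term $\phi(C)$ can accompany the Lai–Robbins term if and only if $\liminf_{C\to\infty}\phi(C)/C\ge2$. For Bernoulli rewards, this answers a question of Jin and Zhou, who obtained the coefficient 27 for Gaussian rewards and asked whether 2 is attainable.

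**Keywords:** Multi-armed Bandits; Corruption; Asymptotic Optimality

## 1 Introduction

In the multi-armed bandits (MAB) problem, a player pulls one of $K$ arms in each of $T$ rounds. Arm $a$ pays a Bernoulli reward with unknown mean $r_a$. Pulling it costs $\Delta_a=r^*-r_a$ in regret, where $r^*$ is the mean of the best arm $a^*$. Lai and Robbins [10] showed that the best asymptotic regret is $L\log T$, where
$$L=\sum_{a\ne a^*}\frac{\Delta_a}{\mathrm{kl}(r_a,r^*)}$$
and $\mathrm{kl}$ is the Bernoulli relative entropy.

Feedback such as clicks and ratings can be manipulated. Corrupted bandits [13] model this by an adversary who alters the rewards at a total cost of at most $C$. Liu, Wang and Fang [12] analyzed SAMBA [2] in this model and obtained regret $O(K\log T/\Delta+C/\Delta)$, where $\Delta$ is the minimum gap. SAMBA is *combinatorial* in their terminology: each round takes a number of elementary operations that does not grow with $T$. Their theorem needs a step size $\alpha<\Delta/(r^*-\Delta)$, and its logarithmic term hides a factor $1/\alpha$.

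The order $\log T+C$ cannot be improved, so the remaining question concerns the two coefficients. This paper determines both and attains them with one combinatorial algorithm.

### 1.1 Our Main Contribution

First, we propose Kelly-SAMBA, which needs no knowledge of the gaps, $T$ or $C$. Its regret is at most $L\log T+2C+o(\log T)$, uniformly over budgets and adversaries (Theorem 1). Since $L\le K/(2\Delta)$, this sharpens both terms of [12].

Second, we prove that $L\log T+2C$ is also a lower bound to first order, on every instance and for all $C\le\Delta T/2$ (Theorem 2).

Third, we show that any prescribed $o(C)$ amount can be subtracted from the upper bound. This characterizes the attainable corruption terms (Corollary 3).

As in [12], the upper bound contains an additive constant that depends on the instance. Ours is large, and we make no attempt to optimize it.

### 1.2 Related Work

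**Table 1.** Regret with respect to the true means, for unknown $C$. Here $H=\sum_{a\ne a^*}1/\Delta_a$, and $L$ is the Lai–Robbins constant of the reward family.

| Algorithm | Rewards | Regret bound |
|---|---|---|
| BARBAR [3] | bounded | $O(H\log^2T+KC)$ |
| BARBAT [6] | bounded | $O(H\log^2T+C)$ |
| Tsallis-INF [16] | bounded | $2C+O(H\log T+\sqrt{CH\log T})$ |
| SAMBA [12] | Bernoulli | $O(K\log T/\Delta+C/\Delta)$ |
| PES [8] | Gaussian | $L\log T+27C+O(\log\log T)$ |
| **Kelly-SAMBA** | Bernoulli | $L\log T+2C-C^{11/20}+O(\log\log T)$ |
| **Lower bound** | Bernoulli | $L\log T+2C-o(\log T+C)$ |

Lykouris et al. [13] introduced the model, and phase-based algorithms [3, 6] made the dependence on $C$ additive.

Best-of-both-worlds algorithms, such as Tsallis-INF [16] and its closed-form variants [15], control regret measured on the corrupted rewards. Passing to the true means adds $2C$. Ito [7] proved a lower bound of order $\min\{K/\Delta+\sqrt{CK/\Delta},\sqrt{KT}\}$ for regret on the corrupted rewards. This route therefore leaves a positive term of order $\sqrt C$ on top of $2C$, whichever algorithm is used.

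The closest work is by Jin and Zhou [8]. Their algorithm PES attains the Lai–Robbins constant for Gaussian rewards with corruption coefficient 27. They prove that a coefficient of at least 2 is necessary and ask whether 2 can be attained together with the Lai–Robbins constant. We answer this in the Bernoulli model of [12]. Our proof does not cover Gaussian rewards.

Like PES, our algorithm fixes a reference arm and explores the others in inverse proportion to the evidence against them. The use of a logarithmic potential for an optimal reference arm and a linear potential for a suboptimal one also appears in [8].

Several other ingredients are known:

- evidence-based random exploration [5];
- Kelly betting [9] with Laplace's estimator;
- the linear reward–inaction rule [14], which we combine with fixed-share mixing [4];
- the use of a negative regret term to pay for another part of an algorithm [1].

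Our contribution is a design in which every way of misleading the player yields less regret than twice its cost, by a margin that covers all overheads.

## 2 Preliminaries

### 2.1 Multi-armed Bandits

An instance is a vector $r\in[0,1]^K$, $K\ge2$, with a unique optimal arm $a^*$, as in [8, 12]. In round $t$ the player draws an arm $a(t)$ from a distribution $p(t)$ and observes $R(t)\in\{0,1\}$. Let $I_a(t)$ be the indicator of $a(t)=a$. The regret is
$$Rg(T)=\mathbb E\sum_{t=1}^TD(t),\qquad D(t)=\sum_ap_a(t)\Delta_a .$$
Logarithms are natural, and $L=0$ if $r^*=1$. For $q\in[0,1]$ we write $q[1]=q$ and $q[0]=1-q$.

### 2.2 Corrupted Bandits

Before $a(t)$ is drawn, the adversary sees the past and the player's state, including $p(t)$. It then chooses means $r'(t)\in[0,1]^K$ at cost $c(t)=\max_a|r_a-r'_a(t)|$, subject to $\sum_{t\le T}c(t)\le C$. The reward $R(t)$ is Bernoulli with mean $r'_{a(t)}(t)$.

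Let $\mathbb E_t$ denote expectation given everything that precedes the draw of $a(t)$. Put $G(t)=r'_{a^*}(t)-\mathbb E_tR(t)$. Averaging $\Delta_a\le r'_{a^*}(t)-r'_a(t)+2c(t)$ over the suboptimal arms gives
$$D(t)\le G(t)+2c(t)\big(1-p_{a^*}(t)\big).\tag{1}$$

### 2.3 Kelly-SAMBA Algorithm

A *schedule* is a nonincreasing function $t\mapsto\varepsilon_t$ on $[0,\infty)$ such that $\varepsilon_t=1$ for $t\le1$, $\varepsilon_t\to0$, and $t^{1/20}\varepsilon_t$ is nondecreasing. The *default* schedule is $\varepsilon_t=\min\{1,t^{-1/20}\}$. Define
$$g_j(t)=t\varepsilon_t^j,\qquad F_t=4Kt^{11/20}.$$
For $1\le j\le10$ we use the following immediate facts.

- The ratio $g_j(t)/t^{1-j/20}$ is nondecreasing. So $g_j$ is increasing, and $t\ge g_j(t)\ge t^{1-j/20}\ge\sqrt t$ for $t\ge1$.
- We have $g_j(t+s)\le g_j(t)+s\varepsilon_t^j$ for $s\ge0$. In particular, $g_j(\lambda t)\le\lambda g_j(t)$ for $\lambda\ge1$.
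- We have $g_{j+1}\le g_j$ and $g_{j+1}=o(g_j)$.

**Algorithm 1 (Kelly-SAMBA).** Set $u=1$ and alternate between two phases.

*Selection phase (rounds $u,\dots,2u-1$).*

1. Set $\eta=\varepsilon_u^{10}/(5K)$ and let $p(u)$ be uniform.
2. After each round, update every arm by
$$p_a(t+1)=p_a(t)+\eta R(t)\big(I_a(t)-p_a(t)\big)+5\eta^2\big(1-Kp_a(t)\big).$$
3. After the last round, draw the *leading arm* $b$ from $\frac1u\sum_{t=u}^{2u-1}p(t)$.

*Leading phase (from round $2u$).* Set the baseline $m_{2u}=1$ and the scores $V_a(2u)=0$ for $a\ne b$. In round $t$:

1. Set $\theta_t=m_t-\varepsilon_t^6$.
2. For $a\ne b$, let $\hat r_a=(1+S_a)/(2+N_a)$, where $N_a$ and $S_a$ count the earlier pulls and successes of $a$ in this phase. Set
$$\alpha_a=\max\Big\{\frac{t^{-1/20}}4,\ \frac{\theta_t-\hat r_a}{\theta_t(1-\theta_t)}\Big\},\qquad p_a(t)=\frac1{\alpha_a\max\{V_a(t),F_t\}}.$$
The second entry in $\alpha_a$, the *Kelly step*, is read as $0$ when $\theta_t\le\hat r_a$. Arm $b$ receives the remaining probability.
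3. Pull $a(t)\sim p(t)$ and update
$$V_a(t+1)=V_a(t)+\frac{I_a(t)(\theta_t-R(t))}{p_a(t)}\quad(a\neq b),\qquad m_{t+1}=m_t+\frac{R(t)-m_t}{g_7(t)}.$$
4. If $V_a(t+1)<-g_8(t)$ for some $a$, *terminate* the phase and set $u=t+1$.

The algorithm stores $O(K)$ numbers. Apart from evaluating data-independent functions of $t$, it uses $O(K)$ arithmetic operations per round.

The selection update is a convex combination of distributions. In a leading phase, $m_t\in[0,1]$, $\theta_t\in[-1,1)$, and
$$p_a(t)\le\frac1{K\sqrt t},\qquad \mathbb E_t\big[V_a(t+1)-V_a(t)\big]=\theta_t-r'_a(t)\qquad(a\ne b).\tag{2}$$
For $x\in\{0,1\}$, direct calculation gives
$$1+\alpha_a(\theta_t-x)=\frac{\hat r_a[x]}{\theta_t[x]}\ \text{ if $\alpha_a$ is the Kelly step},\qquad 1+\alpha_a(\theta_t-x)\ge\frac{\hat r_a[x]}2\ \text{ always}.\tag{3}$$
In particular $\alpha_a(1-\theta_t)<1$. So in every round of a leading phase,
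$$V_a(t+1)\ge\min\{0,V_a(t)-F_t\}\ge-g_8(t)-F_t.\tag{4}$$

In SAMBA, $1/p_a$ drifts at a rate of roughly $\alpha(r_b-r_a)$. Algorithm 1 stores the accumulated reward deficit $V_a$ separately from the step size. It can therefore learn the step size without disturbing (2).

## 3 Regret of Kelly-SAMBA under Corrupted Bandits

**Theorem 1.** *Fix a schedule and an instance. There is a function $\omega(T)=o(\log T)$ such that, for all $T\ge3$, all $C\ge0$ and every adversary with budget $C$, Algorithm 1 satisfies*
$$Rg(T)\le L\log T+(2-\varepsilon_C^9)\,C+\omega(T).$$
*With the default schedule and $r\in(0,1)^K$,*
$$Rg(T)\le L\log T+2C-C^{11/20}+O(\log\log T),$$
*where the hidden constant depends only on $r$.*

This section explains the ideas informally, and Appendix A contains the proof. We call $D(t)-2c(t)$ the *excess* of round $t$.

### 3.1 The case when $b\ne a^*$

Suppose that a suboptimal arm leads from round $2u$ to round $e$. By (1) and (2), each unit of excess lowers the score of $a^*$ by one unit in expectation, up to the tracking error of the baseline. The score cannot fall far below $-g_8(e)$. Meanwhile, the offset $\varepsilon_t^6$ in $\theta_t$ removes that much excess in every round. The excess of the phase is therefore at most about $2g_6(u)-g_6(e)$.

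The preceding selection phase pays for the positive part. Its excess is $O(g_{10}(u))$, minus a multiple of $g_5(u)$ times the probability of a wrong selection. To see why, consider an adversary who keeps $p_{a^*}$ away from 1. If $p_{a^*}$ is tiny, the adversary pays extra to overcome the mixing term. Otherwise it wastes budget on rounds in which $a^*$ is pulled anyway.

### 3.2 The case when $b=a^*$

By (3), a pull of arm $a$ typically multiplies $V_a$ by an estimated likelihood ratio. So $\log V_a$ gains about $\mathrm{kl}(r_a,r^*)$ per pull. By (2), $V_a$ is only of order $T$ in expectation. Together these facts limit the number of pulls to about $\log T/\mathrm{kl}(r_a,r^*)$.

Exploration is rare, so corruption spent in such a phase causes little regret directly. Terminating the phase at time $t$ costs the adversary order $g_8(t)$. This outweighs the $O(g_{10}(t))$ excess of the next selection phase.

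**Remark 1.** The two optimal constants are compatible because the Bernoulli likelihood ratio in (3) is affine in the reward. The same score is thus both an unbiased estimate of a reward deficit and, once large, a product of likelihood ratios.

## 4 Regret Lower Bound

Consider policies that know neither $T$ nor $C$. Let $Rg(T,C)$ be the supremum of the regret over adversaries with budget $C$. Call a policy *consistent* if $Rg(T,\log^3T)=o(T^\gamma)$ on every instance and for every $\gamma>0$.

The necessity of each constant separately is due to [10] and, for Gaussian rewards, [8]. The next theorem shows that the two costs add.

**Theorem 2.** *For every consistent policy, every instance and every sequence $0\le C_T\le\Delta T/2$,*
$$Rg(T,C_T)\ge L\log T+2C_T-o(\log T+C_T).$$

*Proof.* Fix $\gamma\in(0,\Delta/2)$ and an arm $b$ with $\Delta_b=\Delta$. Let $\tilde r$ agree with $r$, except that $\tilde r_b=r^*-\Delta/2$ and $\tilde r_{a^*}=r^*-\Delta/2-\gamma$. The adversary shows $\tilde r$ for the first $n=\lfloor C_T/(\Delta/2+\gamma)\rfloor\le T$ rounds and then stops.

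Arm $b$ is the unique optimum of $\tilde r$, and the policy has sublinear regret on that instance. So it pulls $b$ at least $(1-\gamma)n-O_\gamma(1)$ times in expectation during these rounds. Their regret is at least
$$\frac{(1-\gamma)\Delta}{\Delta/2+\gamma}\,C_T-O_\gamma(1).\tag{5}$$
Since $\gamma$ is arbitrary, this suffices if $r^*=1$, and also for those $T$ with $C_T\ge\log^2T$.

Otherwise fix $a\ne a^*$ and $x\in(r^*,1)$. Let $\mathbb P$ be the law of the interaction above. Let $\mathbb P'$ be its law when the true mean $r_a$ is replaced by $x$ and the adversary again shows $\tilde r$ for $n$ rounds. This costs at most $n\le\log^3T$ for large $T$.

Let $N$ count the pulls of $a$ after round $n$. The chain rule gives $\mathrm{KL}(\mathbb P,\mathbb P')=\mathbb E[N]\,\mathrm{kl}(r_a,x)$. Consistency and Markov's inequality give
$$\mathbb P(N>T/2)+\mathbb P'(N\le T/2)\le T^{-1+o(1)}.$$
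By the Bretagnolle–Huber inequality [11, Theorem 14.2], the left side is at least $\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$. Hence $\mathbb EN\ge(1-o(1))\log T/\mathrm{kl}(r_a,x)$. Multiply by $\Delta_a$, sum over $a$ and add (5). Then let $x\downarrow r^*$ and $\gamma\downarrow0$. ∎

**Corollary 3.** *Let $\phi:[0,\infty)\to[0,\infty)$. Some policy satisfies $Rg(T,C)\le L\log T+\phi(C)+o(\log T)$ on every instance, uniformly in $C$, if and only if $\liminf_{C\to\infty}\phi(C)/C\ge2$.*

*Proof.* Inequality (5) used only sublinear regret without corruption. Applying it with $T=\lceil2C/\Delta\rceil$ proves necessity.

For sufficiency, set $h(1)=1$ and $h(s)=\min\{1,\sup_{x\ge s}(2-\phi(x)/x)^+\}^{1/9}$ for $s>1$. This function is nonincreasing and tends to zero. Hence
$$\varepsilon_t=\sup_{1\le s\le t}h(s)(s/t)^{1/20}\qquad(t\ge1)$$
defines a schedule with $\varepsilon_t\ge h(t)$. It satisfies $(2-\varepsilon_C^9)C\le\phi(C)$ for all large $C$, and Theorem 1 applies. ∎

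## 5 Conclusion and Future Directions

The optimal regret of corrupted Bernoulli bandits is $L\log T+2C$ to first order, and a combinatorial algorithm attains it without knowing the gaps, the horizon or the budget.

Our result is asymptotic, and a version with a small explicit remainder would be needed for practical use. The Gaussian form of the question in [8] also remains open, because the Gaussian likelihood ratio is not affine in the reward.

## Appendix A. Proof of Theorem 1

Constants in $O(\cdot)$ may depend on the instance, the schedule and the auxiliary parameters $\delta,q,d$ below. They never depend on $T$, $C$ or the adversary. We let the process continue after round $T$ without corruption.

A leading phase is *good* if $b=a^*$ and *bad* otherwise. For a leading phase that starts by round $T$, its *end* $e$ is its last round in $\{1,\dots,T\}$. We use the following notation.

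- $\mathcal T^*$ is the set of rounds $t\le T$ in good phases.
- $\tau\ge1$ is the last round $t\le T$ outside $\mathcal T^*$.
- $\hat C=\sum_{t\le T}c(t)$ and $C^*=\sum_{t\in\mathcal T^*}c(t)$.
- $W$ is the sum of $g_6(e)$ over the ends of bad phases.

The phase containing round $t$ is known before $a(t)$ is drawn. So we may insert $\mathbb E_t$ in the expectation of a sum over a phase.

### A.1 When the optimal arm is not leading

**Lemma 4.** *Condition on the past at the start $u\le T$ of a selection phase. Let $B$ be the event that $2u\le T$ and the selected arm is not $a^*$. With $\kappa=2\sqrt{\Delta/(5K)}$,*
$$\mathbb E\sum_{t=u}^{\min\{2u-1,T\}}\big(D(t)-2c(t)\big)\le O(g_{10}(u))-\kappa\,g_5(u)\,\mathbb P(B).$$

*Proof.* Write $x=p_{a^*}(t)$, let $x'$ be its updated value, and put $\mu=5\eta^2$. We have $\eta\le1/10$ and $K\mu\le\eta$. Thus $x'\ge(1-2\eta)x+\mu$, and induction gives $x\ge\mu/(2\eta)$ throughout the phase.

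Let $z=(x'-x)/x\ge-1/2$. Since $\mu^2/x^2\le2\eta\mu/x\le\eta^2/x$ and $K^2\mu^2\le\eta^2/x$,
$$\mathbb E_tz^2\le\frac{2\eta^2}x+2\max\Big\{\frac{\mu^2}{x^2},K^2\mu^2\Big\}\le\frac{4\eta^2}x.$$
Also $\mathbb E_t[x'-x]=\eta xG(t)+\mu(1-Kx)$. Put $\Phi(x)=x+\log x$. Using $\log(1+z)\ge z-z^2$, we obtain
$$\mathbb E_t[\Phi(x')-\Phi(x)]\ge\eta(1+x)G(t)+\frac{\eta^2}x-10K\eta^2.$$
Multiplying (1) by $1+x$ gives $(1+x)D(t)\le(1+x)G(t)+2c(t)$. Therefore
$$D(t)-2c(t)\le\frac{\mathbb E_t[\Phi(x')-\Phi(x)]}\eta+10K\eta-\Big(\frac\eta x+xD(t)\Big).$$
Since $D(t)\ge\Delta(1-x)$, the last bracket is at least
$$(1-x)(\eta/x+\Delta x)\ge2\sqrt{\eta\Delta}\,(1-x)=\kappa\varepsilon_u^5(1-x).$$
Now sum over $t$. The first two terms contribute at most $(1+\log K)/\eta+10K\eta u=O(g_{10}(u))$, because $\varepsilon_u^{-10}\le\sqrt u\le g_{10}(u)$. If $2u\le T$, the selection rule gives $\mathbb E\sum_t(1-p_{a^*}(t))=u\,\mathbb P(B)$. Otherwise $\mathbb P(B)=0$ and we drop the negative term. ∎

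**Lemma 5.** *Conditionally on the past at the start $2u\le T$ of a bad phase,*
$$\mathbb E\sum_{t=2u}^e\big(D(t)-2c(t)\big)\le2g_6(u)+\mathbb E\big[5Kg_7(e)-g_6(e)\big].$$

*Proof.* By (1),
$$D(t)-2c(t)\le G(t)=\big(r'_{a^*}(t)-\theta_t\big)+\big(m_t-\mathbb E_tR(t)\big)-\varepsilon_t^6.$$
By (2) and (4), the first terms sum in expectation to $-\mathbb EV_{a^*}(e+1)\le\mathbb E[g_8(e)+F_e]$. For the second terms, summation by parts and $m_t\in[0,1]$ give
$$\sum_{t=2u}^e(m_t-R(t))=\sum_{t=2u}^eg_7(t)(m_t-m_{t+1})\le g_7(e).$$
Finally, $\sum_{t=2u}^e\varepsilon_t^6\ge g_6(e+1)-g_6(2u)\ge g_6(e)-2g_6(u)$, and $g_8(e)+F_e+g_7(e)\le5Kg_7(e)$. ∎

We sum the two lemmas over all phases. Each bad phase contributes
$$\big[2g_6(u)-\kappa g_5(u)\big]+\big[5Kg_7(e)-\tfrac12g_6(e)\big]-\tfrac12g_6(e).$$
Each bracket is positive for only finitely many integers, and different phases have different $u$ and $e$. So the brackets sum to at most a constant.

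The starts $u$ of successive selection phases at least double, and those up to $T$ are at most $\tau$. Since $g_{10}(t)/\sqrt t$ is nondecreasing, $\sum_ug_{10}(u)=O(g_{10}(\tau))$. Hence
$$\mathbb E\sum_{t\le T,\ t\notin\mathcal T^*}D(t)\le2\,\mathbb E[\hat C-C^*]-\tfrac12\mathbb EW+O\big(\mathbb Eg_{10}(\tau)\big).\tag{6}$$

### A.2 When the optimal arm is leading

Fix $\delta\in(0,\Delta/4]$ and put $x_0=r^*-\Delta/2$. For $a\ne a^*$, call round $s$ *$a$-low* if it lies in a good phase, $V_a(s)\le F_s$ and $\theta_s\ge x_0$. Let $Z_a(s)=V_a(s+1)-V_a(s)$ in such rounds, and $Z_a(s)=0$ otherwise.

The baseline weights are
$$w_{s,t}=\frac1{g_7(s)}\prod_{s<j<t}\Big(1-\frac1{g_7(j)}\Big),\qquad s<t.$$
Their sum over $s$ is at most 1. Since $g_7(j)-1\le g_7(j-1)$, we also have $w_{s,t}\le1/g_7(t-1)\le2/g_7(t)$.

**Lemma 6.** *There is a random integer $\sigma\ge1$ with $\mathbb E\sigma=O(1)$ such that, for all $t\ge\sigma$, we have $9\varepsilon_t\le\delta$ and:*

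1. *$\big|\sum_{s=t_0}^{t-1}w_{s,t}(R(s)-\mathbb E_sR(s))\big|\le t^{-1/4}$ for all $t_0\le t$.*
2. *$\sum_{s=t_0}^t(Z_a(s)+c(s))\ge-g_8(t)/8$ for all $t_0\le t$ and $a\ne a^*$.*
3. *Up to round $t$, leading phases contain at most $5\sqrt t$ pulls of non-leading arms.*

*Proof.* It suffices to show that the failure probability at time $t$ decays faster than every power of $t$, uniformly over adversaries. By a union bound, we may fix $t_0$ and $a$.

*Property 1.* The squared weights sum to at most $2/g_7(t)\le2t^{-13/20}$. The Azuma–Hoeffding inequality bounds the failure probability by $2\exp(-t^{3/20})$.

*Property 2.* In an $a$-low round $s\le t$, put $\lambda=(1-\theta_s)/(1-x_0)\in(0,1]$ and
$$\tilde Z=I_a(s)\,F_s\,\lambda\alpha_a\,(x_0-R(s)).$$
Checking both values of $R(s)$ shows that $Z_a(s)\ge\tilde Z$. From $\alpha_a(1-\theta_s)<1$ we get $\lambda\alpha_a\le2/\Delta$. Since $p_a(s)=1/(\alpha_aF_s)$,
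$$|\tilde Z|\le\frac{2F_t}\Delta,\qquad\mathbb E_s\tilde Z\ge\frac{\lambda\Delta}2-c(s),\qquad\mathbb E_s\tilde Z^2\le\frac{2\lambda F_t}\Delta.$$
Take $\nu=\Delta^2/(4F_t)$. The inequality $e^{-y}\le1-y+y^2$ for $|y|\le1$ gives $\mathbb E_se^{-\nu Z_a(s)}\le e^{\nu c(s)}$. This also holds in rounds that are not $a$-low. So the exponential of $-\nu$ times the sum in Property 2 has expectation at most 1. By Markov's inequality, the failure probability is at most
$$e^{-\nu g_8(t)/8}\le\exp\big(-\Delta^2t^{1/20}/(128K)\big).$$

*Property 3.* By (2), the conditional probabilities of these pulls sum to at most $2\sqrt t$. The Chernoff bound gives failure probability at most $\exp(2(\mathrm e-1)\sqrt t-5\sqrt t)\le\exp(-\sqrt t)$. ∎

**Lemma 7.** *Consider a good phase that starts in round $2u$.*

1. *If $t\in[\sigma,T]$ lies in the phase and $C^*\le g_8(t)$, then $\theta_t\ge r^*-8\varepsilon_t$. If also $t\ge4u$, then $|\theta_t-r^*|\le9\varepsilon_t$.*
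2. *If the phase is terminated in a round $t\in[2\sigma,T]$, then $C^*\ge g_8(t)/8$.*

*Proof.* *Part 1.* Unrolling the baseline gives
$$m_t-r^*=(1-r^*)\prod_{j=2u}^{t-1}\Big(1-\frac1{g_7(j)}\Big)+\sum_{s=2u}^{t-1}w_{s,t}(R(s)-r^*).$$
By (2), $|\mathbb E_sR(s)-r^*|\le c(s)+s^{-1/2}$ in a good phase. By Property 1, the sum has absolute value at most
$$\frac{2(C^*+2\sqrt t)}{g_7(t)}+t^{-1/4}\le7\varepsilon_t.$$
The first term is nonnegative. For $t\ge4u$ it is at most $\exp(-\varepsilon_t^{-7}/2)\le2\varepsilon_t$. Subtracting $\varepsilon_t^6$ proves both claims.

*Part 2.* Suppose that $V_a(t+1)<-g_8(t)$ but $C^*<g_8(t)/8$. Let $t_1=\max\{2u,\lceil t/2\rceil\}$. Every $s\in[t_1,t]$ has $s\ge\sigma$ and $g_8(s)\ge g_8(t)/2\ge C^*$. So $\theta_s\ge x_0$ by Part 1.

The phase either starts at $t_1$ or survived round $t_1-1\le t/2$. In both cases,
$$V_a(t_1)\ge-g_8(t/2)\ge-2^{-3/5}g_8(t)\ge-\tfrac23g_8(t).$$
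If some $s\in[t_1,t]$ has $V_a(s)>F_s$, let $t_0$ be the round after the last such $s$. Then $V_a(t_0)\ge0$ by (4), so $t_0\le t$. Otherwise let $t_0=t_1$. All rounds in $[t_0,t]$ are $a$-low, and Property 2 yields
$$V_a(t+1)\ge-\big(\tfrac23+\tfrac18+\tfrac18\big)g_8(t)>-g_8(t).$$
This is a contradiction. ∎

Let $\rho$ be the least integer with
$$\rho\ge\max\{\sigma,2\tau+2\},\qquad g_8(\rho)\ge C^*.$$
Then $\hat C\le\tau+C^*\le2\rho$. For a fixed process, $\rho$ is nondecreasing in the horizon. Let $n_a(T)$ be the expected number of pulls of $a\ne a^*$ in $\mathcal T^*$.

**Lemma 8.** *Let $0<d<\mathrm{kl}(r_a,r^*)$. For all sufficiently small $\delta$,*
$$n_a(T)\le\frac{\log T}d+O(\mathbb E\sqrt\rho).\tag{7}$$
*With the default schedule and $r\in(0,1)^K$, we also have*
$$n_a(T)\le\frac{\log T}{\mathrm{kl}(r_a,r^*)}+O(\log\log T+\mathbb E\sqrt\rho).\tag{8}$$

*Proof.* The rounds $\tau+1,\dots,T$, if there are any, belong to one good phase that starts at $\tau+1$. Let $t_1<\dots<t_N$ be the pulls of $a$ in these rounds, with rewards $X_1,\dots,X_N$. By Property 3, at most $5\sqrt\rho$ other pulls of $a$ lie in $\mathcal T^*$. Write $\hat r_i$ and $\alpha_i$ for the values of $\hat r_a$ and $\alpha_a$ at time $t_i$, and put
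$$Y_i=\log\big(1+\alpha_i(\theta_{t_i}-X_i)\big).$$

*Step 1: an upper bound on $\sum_iY_i$.* Define $\Psi_t(v)=\min_{z\ge F_t}(\log z+v/z-1)$. This equals $\log v$ for $v\ge F_t$ and follows the tangent line below $F_t$. It is concave in $v$ and nondecreasing in $t$. For $y>-1$,
$$\Psi_t\big(v+y\max\{v,F_t\}\big)-\Psi_t(v)\ge\log(1+y).$$
For $v\ge F_t$ this follows from $\Psi_t\ge\log$. For $v<F_t$ and $y<0$ the difference equals $y$. For $v<F_t$ and $y\ge0$, concavity makes it at least its value at $v=F_t$.

Since $\Psi_t(0)\ge0$, telescoping gives $\sum_iY_i\le\log\max\{V,F_T\}$. Here $V=V_a(T+1)$ if $\tau<T$, and $V=0$ otherwise.

Let $V^{(k)}$ be the score of $a$ just after the end $e_k$ of the $k$th good phase. By (2), $\mathbb E\sum_kV^{(k)}\le T$. By (4), $V^{(k)}+5Ke_k\ge0$. Also $\sum_ke_k\le3T$, since the starts of selection phases at least double. Therefore
$$\mathbb EV^+\le\mathbb E\sum_k\big(V^{(k)}+5Ke_k\big)\le16KT.$$
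As $F_T\le4KT$, Jensen's inequality gives
$$\mathbb E\sum_iY_i\le\log(20KT).\tag{9}$$

*Step 2: almost all pulls use the Kelly step.* Call pull $i$ *regular* if $t_i\ge\rho$ and $\hat r_i\le r_a+\Delta/2$. For a regular pull, Lemma 7 gives $|\theta_{t_i}-r^*|\le9\varepsilon_{t_i}\le\delta$. The Kelly step is then at least $4(\theta_{t_i}-\hat r_i)\ge\Delta\ge t_i^{-1/20}$, so it is the step used.

Let $U$ be the number of irregular pulls, and put $Q=\sum_{t\in\mathcal T^*}I_a(t)c(t)$. By (2) and $c(t)\le1$,
$$\mathbb EQ\le\mathbb E\sum_{t\le T}\frac{c(t)}{\sqrt t}\le2\,\mathbb E\sqrt{\hat C}=O(\mathbb E\sqrt\rho).$$
In each good phase, let $M_n$ be the sum of $R(t)-r'_a(t)$ over the first $n$ pulls of $a$. Let $J$ count the pairs of a good phase and an $n\ge1$ such that the $n$th pull occurs by round $T$ and $M_n>\delta n$. Given the past at the start of the phase, Azuma–Hoeffding bounds the probability of this event by $e^{-2\delta^2n}$. At most $1+\log_2\tau$ leading phases start by round $T$, so $\mathbb EJ=O(\mathbb E\sqrt\rho)$.

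In the final phase, if $M_n\le\delta n$ and $n\ge(1+Q)/\delta$, then $\hat r_{n+1}\le r_a+2\delta\le r_a+\Delta/2$. Hence
$$U\le5\sqrt\rho+J+\frac{1+Q}\delta+1,\qquad\mathbb EU=O(\mathbb E\sqrt\rho).$$

*Step 3: proof of (7).* With $S=\sum_iX_i$, every $q\in(0,1)$ satisfies
$$\prod_i\hat r_i[X_i]=\frac1{(N+1)\binom NS}\ge\frac1{N+1}\prod_iq[X_i].$$
Let $f$ be the affine function with $f(x)=\log\frac{q[x]}{r^*[x]+\delta}$ for $x\in\{0,1\}$. By (3), a regular pull has $Y_i\ge\log\frac{\hat r_i[X_i]}{r^*[X_i]+\delta}$. An irregular pull misses this bound by at most $\log(2/\delta)$. Thus
$$\sum_iY_i\ge\sum_if(X_i)-\log(N+1)-O(U).\tag{10}$$
Extending the sum of $f$ to all pulls of $a$ in $\mathcal T^*$ changes it by $O(\sqrt\rho)$. The extended sum has expectation
$$\mathbb E\sum_{t\in\mathcal T^*}I_a(t)f(r'_a(t))\ge f(r_a)\,n_a(T)-O(\mathbb EQ).$$
Together with (9), (10) and Jensen's inequality, this gives
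$$f(r_a)\,n_a(T)\le\log T+\log(n_a(T)+1)+O(\mathbb E\sqrt\rho).\tag{11}$$
As $q\to r_a$ and $\delta\to0$, $f(r_a)$ tends to $\mathrm{kl}(r_a,r^*)\in(0,\infty]$. Choose them so that $f(r_a)>d$. Then $\log(n+1)\le(f(r_a)-d)n+O(1)$ for $n\ge0$, and (7) follows.

*Step 4: proof of (8).* Now take $q=r_a$ and $f(x)=\log(r_a[x]/r^*[x])$ on $\{0,1\}$, so that $f(r_a)=\mathrm{kl}(r_a,r^*)$. Compare $Y_i$ with $\log(\hat r_i[X_i]/r^*[X_i])$. Since $0<r^*<1$, a regular pull loses $O(\varepsilon_{t_i})$ and an irregular pull loses $O(1)$. So (11) holds with an additional term $O(\mathbb E\sum_i\varepsilon_{t_i})$.

Let $T'=\min\{T,\lceil\log^{20}T\rceil\}$. In rounds $T'<t\le T$ we have $\varepsilon_t\le1/\log T$. Applying (7) at horizons $T'$ and $T$ yields
$$\mathbb E\sum_i\varepsilon_{t_i}\le n_a(T')+\frac{n_a(T)}{\log T}=O(\log\log T+\mathbb E\sqrt\rho).$$
By (7), the same bound holds for $\log(n_a(T)+1)$. This proves (8). ∎

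### A.3 Main proof of Theorem 1

Put $\Gamma=C^*+W$. We first show that
$$g_8(\tau)\le24\Gamma+6\sigma.\tag{12}$$
This is clear if $\tau=1$. If $\tau$ lies in a bad phase, it is the end of that phase, and $g_8(\tau)\le g_6(\tau)\le W$.

Otherwise $\tau$ lies in a selection phase that follows a leading phase terminated in some round $e$. Then $\tau\le2e+1$, so $g_8(\tau)\le3g_8(e)$. If that leading phase was bad, $g_8(e)\le W$. If it was good, Lemma 7 gives $e<2\sigma$ or $g_8(e)\le8C^*$. This proves (12).

By (12) and the definition of $\rho$,
$$g_8(\rho)\le\max\{\sigma,\ 2g_8(\tau)+2,\ C^*+1\}\le48\Gamma+14\sigma.$$
Consequently,
$$2C^*+\tfrac12W\ge\tfrac12\Gamma\ge\frac{g_8(\rho)}{96}-\sigma.\tag{13}$$

The regret in $\mathcal T^*$ is $\sum_a\Delta_an_a(T)$. By Lemma 8, this is at most $\Lambda(T)+O(\mathbb E\sqrt\rho)$. Here we may take $\Lambda(T)=L'\log T$ for any fixed $L'>L$. With the default schedule and $r\in(0,1)^K$, we may take $\Lambda(T)=L\log T+O(\log\log T)$.

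Add this to (6) and apply (13). Using $\sqrt\rho\le g_{10}(\rho)$, $\tau\le\rho$ and $g_9(\hat C)\le2g_9(\rho)$, we obtain
$$Rg(T)\le\Lambda(T)+\mathbb E\big[2\hat C-g_9(\hat C)\big]+\mathbb E\Big[O(g_{10}(\rho))+2g_9(\rho)-\frac{g_8(\rho)}{96}\Big]+\mathbb E\sigma.$$
The second bracket is bounded above by a constant, because $g_9$ and $g_{10}$ are $o(g_8)$. Lemma 6 gives $\mathbb E\sigma=O(1)$. The function $x\mapsto2x-g_9(x)$ is increasing and $\hat C\le C$, so
$$Rg(T)\le\Lambda(T)+2C-g_9(C)+O(1),$$
uniformly over $T$, $C$ and the adversary.

Since $L'>L$ is arbitrary and $g_9(C)=C\varepsilon_C^9$, the first statement follows. For the default schedule $g_9(C)\ge C^{11/20}-1$, which gives the second. ∎
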